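\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\II}{\mathrm{II}}
\newcommand{\tQ}{\widetilde{Q}}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\begin{document}
\title{Optimal Covering Exponents for Manifold Approximation with Spherelets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

Spherelets approximate a $d$-dimensional manifold in $\RR^D$ by pieces of $d$-dimensional spheres, and their efficiency is measured by the number of pieces needed for error $\epsilon$. The known bound has order $\epsilon^{-d/2}$, the same as for planes, unless the manifold curves equally in all directions at every point. In this article we determine, for every $d$ and $D$, the best exponent valid for all compact $C^3$ manifolds. It is $1/3$ for curves, $5/6$ for surfaces in $\RR^3$, $13/9$ for three-manifolds in $\RR^5$, and $\min\{d/2,D-d\}$ otherwise. For planes it is always $\min\{d/2,D-d\}$, so spheres improve the worst-case exponent in exactly three situations. The upper and lower bounds match up to logarithmic factors. We also characterize the surfaces in $\RR^3$ whose covering number has exact order $\epsilon^{-5/6}$, and find the exponent of a generic manifold in high codimension.

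\section{Introduction}

Data that concentrate near a manifold $M$ are often summarized by splitting the sample space into regions and fitting a plane in each. \citet{LMD} proposed fitting spheres, which capture curvature with few extra parameters. Their main theorem concerns the least numbers $N_\cH(\epsilon,M)$ of $d$-planes and $N_\cS(\epsilon,M)$ of $d$-spheres that approximate a compact $C^3$ manifold within $\epsilon$. It states that
\begin{equation}\label{eq:old}
N_\cH(\epsilon,M)\le C\epsilon^{-d/2},\qquad
N_\cS(\epsilon,M)\le CV_\epsilon\epsilon^{-d/3}+C(V-V_\epsilon)\epsilon^{-d/2}.
\end{equation}
Here $V$ is the volume of $M$, and $V_\epsilon$ is the volume of an $O(\epsilon^{1/3})$-neighborhood of the points where the curvatures of all geodesics agree up to $O(\epsilon^{1/2})$. If these curvatures differ at even one point, then $V-V_\epsilon$ stays away from zero as $\epsilon\to0$, and the two bounds have the same order. The examples given for tightness are plane curves.

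To see that more is possible, consider a surface in $\RR^3$. A sphere cannot match two different principal curvatures, but it can match one. The error is then cubic in one direction and quadratic in the other, so one sphere serves a cell of size $\epsilon^{1/3}\times\epsilon^{1/2}$. This suggests that $\epsilon^{-5/6}$ spheres suffice, however different the principal curvatures are. In higher codimension there is usually no principal direction, and it is less clear whether anything can be gained.

We show that, among manifolds of dimension at least two, there is exactly one further case with a gain in the worst-case exponent. The optimal exponents for planes and spheres are
\begin{equation}\label{eq:exp}
s_\cH=\min\Big\{\frac d2,\,D-d\Big\},\qquad
s_\cS=\begin{cases}
1/3 & d=1,\\
5/6 & (d,D)=(2,3),\\
13/9 & (d,D)=(3,5),\\
s_\cH & \text{otherwise.}
\end{cases}
\end{equation}
The upper bounds need no curvature assumption. Most of the work lies in the lower bounds, which must allow for cells of any shape and for spheres that are far from tangent to $M$.

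The closest earlier result is \eqref{eq:old}, which already contains the exponent $1/3$ for curves and the upper bound $\epsilon^{-d/2}$. We know of no later improvement. Approximation of convex surfaces by flat pieces has a long history \citep{FT,Gruber}, and elongated cells are standard in finite element approximation \citep{Mirebeau}. The contact of a surface with its spheres of curvature is classical \citep{Porteous}, and the second order geometry of three-manifolds is studied by \citet{BRO}. \citet{Kilian} and \citet{Ramos} develop the geometry and computation of meshes with spherical faces. We credit the ideas used in the proofs where they appear.

Section 2 treats the approximation of quadratic maps. Section 3 states the covering number theorems, Section 4 gives examples, and Section 5 lists what remains open. The upper bounds of the main theorem are proved in the Appendix, and the remaining results in the Supplementary Materials.

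\section{Spheres and Quadratic Maps}

Throughout, $M\subset\RR^D$ is a compact embedded $d$-dimensional $C^3$ manifold without boundary, and $m=D-d\ge1$. The families of affine $d$-planes and round $d$-spheres are $\cH$ and $\cS$, with planes counted as spheres. Near $p\in M$, the manifold is the graph of a map $F_p:\RR^d\to\RR^m$ from its tangent space to its normal space. Uniformly in $p$,
\[
F_p(x)=Q_p(x)+O(\|x\|^3),\qquad Q_p(x)=\tfrac12\II_p(x,x),
\]
where $\II_p$ is the second fundamental form. Quadratic maps are homogeneous. For such a map $q$, we write $q_\xi$ for the quadratic form $\langle\xi,q\rangle$ and also for its symmetric matrix. We write $|E|$ for Lebesgue measure, $S^\epsilon$ for the closed $\epsilon$-neighborhood of $S$, and $\lesssim$, $\asymp$ for inequality and equality up to constant factors. The constants never depend on the scale or on the approximating sphere.

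\subsection{Local Approximation}

On a small ball, spheres may be replaced by paraboloids of revolution.

\begin{lemma}\label{lem:parab}
Fix $C_0$ and let $r$ be small. If $a,\eta\in\RR^m$, $\|\eta\|\le C_0$, and $L$ is linear with $\|L\|\le C_0r$, then the graph of $a+Lx+\|x\|^2\eta$ over $\|x\|\le r$ lies within $O(r^4)$ of a member of $\cS$.
\end{lemma}

We may therefore subtract a multiple of $\|x\|^2$ from each component of $Q_p$. For three-manifolds in $\RR^5$, this always produces a degenerate pair of forms.

\begin{lemma}\label{lem:frame}
For every quadratic map $Q:\RR^3\to\RR^2$ there are orthonormal coordinates in both spaces in which $Q(x)-\|x\|^2Q(e_1)=(q_1(x),q_2(x))$ with
\[
q_1\in\mathrm{span}\{x_1x_3,\ x_2^2,\ x_2x_3,\ x_3^2\},\qquad
q_2\in\mathrm{span}\{x_2x_3,\ x_3^2\}.
\]
\end{lemma}

The proof is a sign change argument, in the spirit of the fact that a generic map from the projective plane to the plane has an odd number of cusps \citep{Thom}.

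\begin{proposition}\label{prop:cover}
Let $\lambda=0$ if $d=1$, let $\lambda=1/2$ if $(d,m)=(2,1)$, and let $\lambda=4/3$ if $(d,m)=(3,2)$. For any quadratic map $Q:\RR^d\to\RR^m$ and $0<\delta\le1$, the unit ball is covered by $O(\delta^{-\lambda})$ sets, on each of which
\[
Q(x)=a+Lx+\|x\|^2\eta+O(\delta)
\]
for some $a,L,\eta$ of size $O(1)$. The constants depend only on a bound for $\|Q\|$.
\end{proposition}

\subsection{Regular Quadratic Maps}

For the lower bounds we need quadratic maps that no paraboloid fits on a large set.

\begin{definition}
A quadratic map $q:\RR^d\to\RR^n$ \emph{has exponent $\lambda$} if there is a constant $C$ such that
\[
\big|\{\|x\|\le1:\|q'(x)-\ell(x)\|\le\delta\}\big|\le C\delta^\lambda\log^2(1/\delta)
\]
for all quadratic maps $q'$ in a neighborhood of $q$, all affine maps $\ell$, and all $0<\delta\le1/2$.
\end{definition}

For $\cB\in\{\cH,\cS\}$ put $\lambda_\cB=\max\{0,3s_\cB-d\}$. For $Q:\RR^d\to\RR^m$ put $\tQ(x)=(Q(x),\|x\|^2)\in\RR^{m+1}$. We denote orthogonal projection onto $W$ by $P_W$.

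\begin{definition}
The map $Q$ is \emph{regular} if $Q$ has exponent $\lambda_\cH$ and $P_W\tQ$ has exponent $\lambda_\cS$ for every linear hyperplane $W\subset\RR^{m+1}$.
\end{definition}

The orthonormal $m$-frames in $\RR^{m+1}$ form a compact set. Hence both requirements are open, with constants uniform in $W$ and locally uniform in $Q$.

\begin{proposition}\label{prop:regular}
Regular maps exist for all $d,m\ge1$. They are dense if $(d,m)\ne(4,2)$.
\end{proposition}

\section{Manifold Approximation}

\subsection{Covering Numbers}

\begin{definition}
For $\cB\in\{\cH,\cS\}$, the covering number $N_\cB(\epsilon,M)$ is the least $K$ such that $M\subset S_1^\epsilon\cup\dots\cup S_K^\epsilon$ for some $S_1,\dots,S_K\in\cB$.
\end{definition}

\citet{LMD} define the same number through a partition of $\RR^D$ and local projections. The partition is recovered by assigning each point to a nearest $S_k$. Our main result follows; in all statements $0<\epsilon\le1/2$.

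\begin{theorem}[Optimal Covering Exponents]\label{thm:main}
Let $1\le d<D$, and let $s_\cH,s_\cS$ be given by \eqref{eq:exp}.
\begin{enumerate}
\item[(a)] Every compact $d$-dimensional $C^3$ manifold $M\subset\RR^D$ satisfies, for some $C=C(M)$,
\[
N_\cH(\epsilon,M)\le C\epsilon^{-s_\cH},\qquad N_\cS(\epsilon,M)\le C\epsilon^{-s_\cS}.
\]
\item[(b)] There are such a manifold $M$ and a constant $c>0$ for which, for all $\epsilon$,
\[
N_\cH(\epsilon,M)\ge\frac{c\,\epsilon^{-s_\cH}}{\log^{8m+4}(1/\epsilon)},\qquad
N_\cS(\epsilon,M)\ge\frac{c\,\epsilon^{-s_\cS}}{\log^{8m+4}(1/\epsilon)}.
\]
If $(d,D)\ne(4,6)$, the manifolds with this property are dense in the $C^3$ topology.
\end{enumerate}
\end{theorem}

\begin{remark}
The upper bound $\epsilon^{-(D-d)}$ is elementary: it comes from a stack of parallel planes, which the definition permits. Part (b) shows that no choice of spheres has a better worst-case exponent when $d\ge3$ and $D-d\le d/2$. The exponents $5/6$ and $13/9$ are attained by spheres nearly tangent to $M$.
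\end{remark}

\subsection{Rates for Individual Manifolds}

The manifolds in Theorem \ref{thm:main}(b) are random perturbations. In two important settings, the rate can be read off from the geometry of a given manifold. Call a point $p$ of a surface in $\RR^3$ a \emph{ridge point} if $D^3F_p(0)(v,v,v)=0$ for some principal unit vector $v$. Umbilical points are ridge points, because a cubic form on the plane vanishes on some line.

\begin{theorem}\label{thm:surface}
Let $M$ be a compact $C^3$ surface in $\RR^3$. If every point is a ridge point, then $N_\cS(\epsilon,M)=o(\epsilon^{-5/6})$ as $\epsilon\to0$. Otherwise $N_\cS(\epsilon,M)\asymp\epsilon^{-5/6}$.
\end{theorem}

\begin{theorem}\label{thm:high}
Let $d\ge2$. Suppose that at some $p\in M$ we have $\II_p(u,v)\ne0$ for every orthonormal pair $u,v$. Then
\[
\frac{\epsilon^{-d/2}}{\log(1/\epsilon)}\lesssim N_\cS(\epsilon,M)\le N_\cH(\epsilon,M)\lesssim\epsilon^{-d/2}.
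\]
If $D\ge3d-2$, the hypothesis holds for an open dense set of manifolds.
\end{theorem}

Thus, in the regime $2\le d\ll D$ of dimension reduction, spheres save at most a logarithmic factor on a generic manifold, however smooth it is.

\section{Examples}

{\bf Ellipsoid}. On an ellipsoid with three different axes, the ridge points lie in the three planes of symmetry \citep{Porteous}. Theorem \ref{thm:surface} gives $N_\cS\asymp\epsilon^{-5/6}$, whereas \eqref{eq:old} gives $O(\epsilon^{-1})$.

\medskip\noindent
{\bf Veronese manifold}. Let $d\ge2$ and $M=\{zz^\top:z\in\RR^{d+1},\|z\|=1\}$. The orthogonal group acts transitively on its unit tangent vectors, so all geodesics have the same curvature and $V_\epsilon=V$. For an orthonormal pair $u,v\in z^\perp$, the second fundamental form is a nonzero multiple of $uv^\top+vu^\top$. Theorem \ref{thm:high} therefore rules out $N_\cS\lesssim\epsilon^{-d/3}$. Hence the second bound in \eqref{eq:old} needs a correction in higher codimension: the geodesics of a sphere through a point have equal curvature vectors, and equality of their lengths is not enough. Our proofs do not use that bound.

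\section{Discussion}

Theorem \ref{thm:main} settles the worst-case exponents, but outside Theorem \ref{thm:surface} our bounds differ by logarithmic factors. We do not know when such a factor is really present. The manifolds in part (b) are only guaranteed to be $C^3$, the class for which \eqref{eq:old} is stated. Theorems \ref{thm:surface} and \ref{thm:high} supply smooth examples in their ranges, and it would be interesting to have them in all dimensions.

The results concern approximation of a known manifold. They suggest that partitioning algorithms for surfaces should use cells elongated along a principal direction. Whether this improves estimation from noisy data is a separate question.

\section{Appendix}

\subsection{Local Approximation}

\begin{proof}[Proof of Lemma \ref{lem:parab}]
Translate so that $a=0$, and apply the rotation $\exp\left(\begin{smallmatrix}0&L^\top\\-L&0\end{smallmatrix}\right)$. A point $(x,y)$ of the graph has $\|y\|\lesssim r^2$. By the exponential series, its image satisfies
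\[
x'=x+O(r^3),\qquad y'=y-Lx+O(r^4)=\|x'\|^2\eta+O(r^4).
\]
If $\eta=0$, use the plane $\RR^d\times\{0\}$. Otherwise use the sphere in $\RR^d\times\RR\eta$ through the origin with center $(0,\eta/(2\|\eta\|^2))$. Near the origin it is the graph of $\|x'\|^2\eta+O(\|x'\|^4)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:frame}]
For a unit vector $\nu\in\RR^2$, let $\nu^\perp$ be its rotation by $\pi/2$, and put $A=Q_{\nu^\perp}$ and $B=Q_\nu$. It suffices to find $\nu$, a number $\mu$ and an orthonormal pair $e_1,e_2$ such that
\begin{equation}\label{eq:frame}
Be_1=\mu e_1,\qquad\langle Be_2,e_2\rangle=\mu,\qquad\langle Ae_1,e_2\rangle=0.
\end{equation}
If $B$ has a multiple eigenvalue for some $\nu$, choose $e_1,e_2$ from an orthonormal basis of that eigenspace which diagonalizes the restriction of the form $A$.

Otherwise let $\mu$ be the middle eigenvalue of $B$, with unit eigenvector $e_1$. The vector $w=e_1\times Ae_1$ does not depend on the sign of $e_1$, so
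\[
g(\nu)=\langle(B-\mu I)w,w\rangle
\]
is continuous on the circle. Replacing $\nu$ by $-\nu$ changes the signs of $A,B,\mu$ and $w$. Thus $g$ is odd and has a zero. If $w\ne0$ at this zero, then $e_2=w/\|w\|$ satisfies \eqref{eq:frame}. If $w=0$, then $e_1$ is an eigenvector of $A$. The form $B-\mu I$ is indefinite on $e_1^\perp$, and any unit zero $e_2\in e_1^\perp$ of it satisfies \eqref{eq:frame}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:cover}]
Take $\eta=Q(e_1)$ and $q(x)=Q(x)-\|x\|^2\eta$. For bounded $x_0$, the difference $q(x)-q(x-x_0)$ is affine with bounded coefficients. Hence an affine approximation of $q$ on a box centered at the origin transfers to each translate of the box that meets the unit ball.

If $d=1$, then $q=0$. If $(d,m)=(2,1)$, choose coordinates that diagonalize $Q$. Then $q$ is a multiple of $x_2^2$, so $q=O(\delta)$ on the box $|x_1|\le1$, $|x_2|\le\delta^{1/2}$. The ball is covered by $O(\delta^{-1/2})$ translates.

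If $(d,m)=(3,2)$, use the coordinates of Lemma \ref{lem:frame} and the box
\[
|x_1|\le1,\qquad|x_2|\le\delta^{1/3},\qquad|x_3|\le\delta^{2/3}.
\]
On it $q_1=O(\delta^{2/3})$ and $q_2=O(\delta)$. Split the range of $q_1$ into intervals of length $\delta$. This divides the box into $O(\delta^{-1/3})$ sets on which $q$ is constant up to $O(\delta)$. The ball is covered by $O(\delta^{-1})$ translates of the box, which gives $O(\delta^{-4/3})$ sets.
\end{proof}

\subsection{Upper Bounds}

\begin{proof}[Proof of Theorem \ref{thm:main}(a)]
We may assume that $\epsilon$ is small. For small $r$, the manifold is covered by $O(r^{-d})$ graphs of maps $F_p$ over $\|x\|\le r$. Taking $r=\epsilon^{1/2}$ and tangent planes gives error $O(\epsilon)$ with $O(\epsilon^{-d/2})$ planes, as in \citet{LMD}. Since $M$ is bounded, it also lies within $\epsilon$ of $O(\epsilon^{-m})$ planes $\RR^d\times\{y\}$. As $\cH\subset\cS$, only the three exceptional cases remain.

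In these cases take $r=\epsilon^{1/3}$, apply Proposition \ref{prop:cover} to $Q_p$ with $\delta=r$, and dilate by $r$. The ball $\|x\|\le r$ is covered by $O(r^{-\lambda})$ sets on which
\[
F_p(x)=r^2a+rLx+\|x\|^2\eta+O(r^3).
\]
By Lemma \ref{lem:parab}, each of these parts of $M$ lies within $O(\epsilon)$ of a sphere. In total we use $O(\epsilon^{-(d+\lambda)/3})$ spheres, and $(d+\lambda)/3$ equals $1/3$, $5/6$ and $13/9$, respectively. Replacing $\epsilon$ by a fixed multiple finishes the proof.
\end{proof}

\newpage
\section*{Supplementary Materials}

We repeatedly use the one-dimensional sublevel set lemma \citep[see][]{CCW}: if $g$ is $C^k$ on an interval, $k\ge1$, and $|g^{(k)}|\ge c>0$ there, then
\begin{equation}\label{eq:vdc}
|\{|g|\le u\}|\le C_k(u/c)^{1/k}\qquad(u>0).
\end{equation}
We also use the classical lifting $\Lambda(y)=(y,\|y\|^2)$. A $d$-sphere spans a $(d+1)$-plane, and $\|y\|^2$ agrees on the sphere with an affine function. Hence for each $S\in\cS$ there are an $m$-dimensional subspace $W\subset\RR^{D+1}$ and $a\in W$ with $P_W\Lambda=a$ on $S$. For $S\in\cH$ we can take $W\subset\RR^D\times\{0\}$. For $y$ in a fixed bounded set and $\epsilon\le1$, it follows that
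\begin{equation}\label{eq:lift}
y\in S^\epsilon\quad\Longrightarrow\quad\|P_W\Lambda(y)-a\|\lesssim\epsilon.
\end{equation}

\section{Regular Quadratic Maps}

This section proves Proposition \ref{prop:regular}. We first reduce it to a question about determinants, by a Fourier argument familiar from the singular integral in the circle method \citep{Birch}. Call $q:\RR^d\to\RR^n$ \emph{tame} if
\begin{equation}\label{eq:tame}
\big|\{1\le\|\xi\|\le2:|\det q'_\xi|\le u\}\big|\lesssim u^{1/2}\qquad(u>0)
\end{equation}
uniformly for $q'$ near $q$. By compactness, this can be checked near one $\xi$ at a time. By \eqref{eq:vdc} and Fubini's theorem, it holds near every point at which $\det q_\xi$ vanishes to order at most two.

\begin{lemma}\label{lem:fourier}
(i) A tame map $q:\RR^d\to\RR^n$ has exponent $\min\{n,d/2\}$.

(ii) Let $q:\RR^3\to\RR^2$. If $q_\xi$ has rank at least two for all $\xi\ne0$, and $\det q_\xi$ is not identically zero, then $q$ has exponent $4/3$.
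\end{lemma}

\begin{proof}
All estimates below are uniform under small changes of $q$. Choose a Schwartz function $\psi\ge0$ on $\RR^n$ that is at least $1$ on the unit ball and whose Fourier transform is supported in the unit ball. The measure to be bounded is at most $e\int e^{-\|x\|^2}\psi((q(x)-\ell(x))/\delta)\,dx$. For real symmetric $A$ and real $b$, diagonalization gives
\[
\Big|\int e^{-\|x\|^2+i\langle Ax,x\rangle+i\langle b,x\rangle}dx\Big|\le\pi^{d/2}\det(I+A^2)^{-1/4}.
\]
By Fourier inversion for $\psi$, the measure is therefore at most a constant times
\begin{equation}\label{eq:shells}
\delta^n\Big(1+\sum_{\substack{R=1,2,4,\dots\\R\le1/\delta}}R^nJ(R)\Big),\qquad
J(R)=\int_{1\le\|\xi\|\le2}\det(I+R^2q_\xi^2)^{-1/4}d\xi.
\end{equation}
In case (i) the integrand is at most $\min\{1,R^{-d/2}|\det q_\xi|^{-1/2}\}$. By \eqref{eq:tame},
\[
J(R)\lesssim\int_0^1\min\{1,R^{-d/2}/t\}\,dt\lesssim R^{-d/2}\log(2R),
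\]
and \eqref{eq:shells} gives the claim.

In case (ii), two eigenvalues of $q_\xi$ stay away from zero on the annulus. The integrand is thus $\lesssim R^{-1}\min\{1,(R|\det q_\xi|)^{-1/2}\}$. The determinant is a nonzero cubic form, so \eqref{eq:vdc} gives \eqref{eq:tame} with $u^{1/3}$ in place of $u^{1/2}$. Hence
\[
J(R)\lesssim R^{-1}\int_0^1(Rt^2)^{-1/3}dt\lesssim R^{-4/3},
\]
and \eqref{eq:shells} is $O(\delta^{4/3})$.
\end{proof}

\subsection{General Case}

\begin{lemma}\label{lem:generic}
Almost every $Q:\RR^d\to\RR^m$ satisfies (A) below. If $d\ge4$ and $m\ge3$, almost every $Q$ also satisfies (B).
\begin{enumerate}
\item[(A)] For every $\xi\ne0$, each quadratic form on $\ker\tQ_\xi$ is the restriction of some $\tQ_\zeta$.
\item[(B)] Whenever $\ker\tQ_\xi=\RR v$ with $\|v\|=1$, there is $\zeta$ with $\langle A^{-1}u_\zeta,u_\zeta\rangle\ne0$. Here $A=\tQ_\xi|_{v^\perp}$ and $u_\zeta=P_{v^\perp}\tQ_\zeta v$.
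\end{enumerate}
\end{lemma}

\begin{proof}
Write $\xi=(\omega,t)$, so that $\tQ_\xi=Q_\omega+tI$. Only $\omega\ne0$ matters, and there $Q\mapsto\tQ_\xi$ is a submersion onto the symmetric matrices. By the parametric transversality theorem, for almost every $Q$ the map $\xi\mapsto\tQ_\xi$ is transverse to the manifold of symmetric matrices of each rank. At a matrix with kernel $K$, the tangent space of that manifold consists of the forms vanishing on $K$. This proves (A).

For (B), fix a unit vector $\omega$ and complete it to a basis $\omega,\omega_2,\dots,\omega_m$. Fix also $Q_\omega$, which leaves finitely many choices of $(t,v)$. As the other components of $Q$ vary, the vectors $u_i=P_{v^\perp}Q_{\omega_i}v$, $2\le i\le m$, range linearly over all of $(v^\perp)^{m-1}$. If (B) fails, they are isotropic and mutually orthogonal for the nondegenerate form $A^{-1}$, on a space of dimension at least three.

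The conditions on $(u_2,u_3)$ have codimension at least three. Indeed, either $u_2=0$, or $u_2$ lies in a quadric and $u_3$ lies in a proper quadric of the hyperplane orthogonal to $u_2$. Each of $u_4,\dots,u_m$ adds codimension at least one. Thus the failure of (B) at a given $\omega$ has codimension at least $m$. These conditions are semialgebraic, and $\omega$ ranges over a sphere of dimension $m-1$. So (B) fails only on a set of positive codimension.
\end{proof}

\begin{lemma}\label{lem:tame}
Under (A) and (B), the map $P_W\tQ$ is tame for every hyperplane $W$.
\end{lemma}

\begin{proof}
Fix $\xi\in W\setminus\{0\}$, and let $K=\ker\tQ_\xi$. We may assume $K\ne\{0\}$. For matrices near $\tQ_\xi$, the block on $K^\perp$ is invertible, and the determinant is comparable to that of the Schur complement $\Sigma$, a symmetric matrix on $K$. We have $\Sigma(\xi)=0$, and the differential of $\Sigma$ at $\xi$ is $\zeta\mapsto\tQ_\zeta|_K$.

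Suppose $K=\RR v$. Then
\[
\Sigma(\xi+h\zeta)=h\langle\tQ_\zeta v,v\rangle-h^2\langle A^{-1}u_\zeta,u_\zeta\rangle+O(h^3).
\]
If the first coefficient vanishes for all $\zeta\in W$, then $e_{m+1}\notin W$, because $\tQ_{e_{m+1}}=I$. Since $u_{e_{m+1}}=0$, the vector $\zeta$ in (B) can then be chosen in $W$. In either case the determinant on $W$ vanishes to order at most two at $\xi$.

Suppose $\dim K\ge2$. By (A), the restrictions $\tQ_\zeta|_K$ with $\zeta\in W$ include a hyperplane $\{X:\operatorname{tr}(BX)=0\}$, where $B\ne0$ is symmetric. Choose an orthonormal basis of $K$ with $B_{11}\ne0$. On that hyperplane, all entries other than $X_{11}$ are free. Write
\[
\Sigma=\begin{pmatrix}\sigma&z^\top\\z&T\end{pmatrix},\qquad
\det\Sigma=(\det T)\,(\sigma-z^\top T^{-1}z)\quad\text{when }\det T\ne0.
\]
By the inverse function theorem, $z$ and $T$, completed by further linear functions $y$, are coordinates on a small box around $\xi$ in $W$. In them $\sigma$ has bounded second derivatives. Both statements hold uniformly for quadratic maps near $P_W\tQ$.

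Fix $y$ and an invertible $T$. If the box is small, all eigenvalues of $T^{-1}$ are large in absolute value. Then $\sigma-z^\top T^{-1}z$ has second derivative of absolute value at least $1$ along an eigenvector of $T$. By \eqref{eq:vdc},
\[
|\{z:|\det\Sigma|\le u\}|\lesssim u^{1/2}|\det T|^{-1/2}.
\]
It remains to note that $|\det T|^{-1/2}$ is locally integrable. If $T'$ omits the first row and column, then almost everywhere $\det T=(T_{11}-c)\det T'$ with $c$ independent of $T_{11}$. Integration in $T_{11}$ gives $O(|\det T'|^{-1/2})$, and induction applies. This proves \eqref{eq:tame}.
\end{proof}

\subsection{Low Dimensions and Conclusion}

\begin{proof}[Proof of Proposition \ref{prop:regular}]
We first treat the condition on $P_W\tQ$. A map has exponent $\lambda$ if some orthogonal projection of it does. The same holds if its restriction to a subspace does, by Fubini's theorem, since $\ell$ is arbitrary. Also, a hyperplane of $\RR^{m+1}$ contains a hyperplane of each coordinate subspace. Hence an exponent that holds for all $W$ and a dense set of $Q$ continues to do so when $d$ or $m$ increases.

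\emph{1. $d\ge4$, $m\ge3$.} Lemmas \ref{lem:fourier}--\ref{lem:tame} give, for almost every $Q$, the exponent $\min\{m,d/2\}=s_\cS\ge\lambda_\cS$.

\emph{2. $d=1$ or $m=1$.} Here $\lambda_\cS=0$, except that $\lambda_\cS=1/2$ for $(d,m)=(2,1)$. In that case take $Q$ not proportional to $\|x\|^2$. Every $P_W\tQ$ is then a nonzero form, and \eqref{eq:vdc} applies.

\emph{3. $d=2$, $m\ge2$; or $d\ge5$, $m=2$.} Since $\lambda_\cS\le1$, it suffices to obtain exponent $1$ for $d=m=2$. Take $Q$ whose two components are linearly independent together with $I$. Then $\det\tQ_\xi$ is a nondegenerate quadratic form in three variables, and its restriction to each plane is nonzero. So $P_W\tQ$ is tame.

\emph{4. $(d,m)=(4,2)$.} Take $Q(z,w)=z^2+2w^2$ on $\CC^2$. Then
\[
\det\tQ_{(\omega,t)}=(t^2-\|\omega\|^2)(t^2-4\|\omega\|^2).
\]
The factors have no common real zero except the origin, and each restricts to a nonzero quadratic form on every plane. So $P_W\tQ$ is tame and has exponent $2$.

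\emph{5. $(d,m)=(3,2)$.} Under (A), every $\tQ_\xi$ with $\xi\ne0$ has rank at least two. Indeed, $\tQ_\xi$ vanishes on its own kernel, so the forms on that kernel make up a space of dimension at most two. Next, irreducibility of the cubic $\det\tQ_\xi$ over $\CC$ is a Zariski open condition on $Q$. It holds for
\[
\det\begin{pmatrix}t+a&b&0\\b&t&2b\\0&2b&t-a\end{pmatrix}=t(t^2-a^2)-b^2(5t+3a),
\]
which is a primitive polynomial in $b$ satisfying Eisenstein's criterion at $t$. An irreducible cubic vanishes identically on no plane. Thus Lemma \ref{lem:fourier}(ii) gives exponent $4/3=\lambda_\cS$ for almost every $Q$ and all $W$.

\emph{6. $d=3$, $m\ge3$.} We need exponent $3/2$ and may take $m=3$. By a cube we mean the cube of a linear form, possibly zero. The complex maps $Q$ for which $\det\tQ_\xi$ is a cube on some hyperplane of $\CC^4$ form a Zariski closed set, because the hyperplanes form a projective variety. We claim that this set omits the example
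\[
\det\begin{pmatrix}t&a&b\\a&t&c\\b&c&t\end{pmatrix}=t^3-t(a^2+b^2+c^2)+2abc.
\]
If the hyperplane contains the $t$-axis, the absence of a $t^2$ term forces the cube to be $t^3$. Then $a^2+b^2+c^2$ vanishes on a two-dimensional subspace, which is impossible. Otherwise $t$ is a linear function of $a,b,c$ on the hyperplane. On $c=0$ the cubic is $t(t^2-a^2-b^2)$. Since $a^2+b^2$ is not a multiple of a square, this is a cube only if $t$ vanishes there. By symmetry $t\equiv0$, and $2abc$ is not a cube. This proves the claim.

So for almost every real $Q$, the determinant is not a cube on any $W$. In suitable real coordinates $(\tau,y)$ on $W$ it equals $\tau^3+\tau P_2(y)+P_3(y)$, with forms $P_2,P_3$ not both zero. Choose $y$ at which one of them is nonzero, and let $W'$ be spanned by $y$ and the $\tau$-axis. On $W'$ the cubic has no triple root. Hence $P_{W'}\tQ$ is tame, and $P_W\tQ$ has exponent $3/2$.

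Finally we treat the condition on $Q$ itself. When $s_\cH=s_\cS$, it is the case $W=\RR^m\times\{0\}$ above. In the three exceptional cases $\lambda_\cH=d/2$. By \eqref{eq:vdc} and Lemma \ref{lem:fourier}(i), it suffices that $Q\ne0$ when $d=1$, that $\det Q\ne0$ when $(d,m)=(2,1)$, and that the binary cubic $\det Q_\omega$ is not a cube when $(d,m)=(3,2)$. Each condition is open and dense.
\end{proof}

\section{Covering Number Lower Bound}

We now prove Theorem \ref{thm:main}(b). Regularity limits how much a sphere can cover inside one small ball. Independent random translations then prevent it from doing well in many balls at once. Random multiscale constructions are a known way to control intersections with a whole family of sets; see \citet{SS}.

\begin{lemma}\label{lem:local}
Suppose $Q_{p_0}$ is regular and $\cB\in\{\cH,\cS\}$. For all $p\in M$ near $p_0$, all $0<r\le1$ and all $S\in\cB$,
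\[
\mathrm{Vol}\big(M\cap B(p,r)\cap S^{r^3}\big)\lesssim r^{3s_\cB}\log^2(2/r).
\]
\end{lemma}

\begin{proof}
We may assume that $r$ is small. In the coordinates at $p$ we have $\Lambda(x,F_p(x))=(x,\tQ_p(x))+O(r^3)$ for $\|x\|\le r$. Take $W\subset\RR^d\times\RR^{m+1}$ and $a$ from \eqref{eq:lift}. Diagonalizing the form $(v,\xi)\mapsto\|v\|^2$ gives an orthonormal basis $(v_i,\xi_i)$ of $W$ in which the $v_i$ are mutually orthogonal. The $\xi_i$ are then mutually orthogonal too. Order the basis so that $\|v_i\|\ge1/2$ exactly for $i\le k$, and put
\[
f_i(x)=\langle v_i,x\rangle+\langle\xi_i,\tQ_p(x)\rangle-a_i.
\]
It suffices to bound the measure of $E=\{\|x\|\le r:|f_i(x)|\le Cr^3\text{ for all }i\}$. For a larger constant $C'$, let
\[
E^*=\{\|x\|\le2r:|f_i(x)|\le C'r^3\text{ for }i>k\}.
\]

The vectors $\xi_{k+1},\dots,\xi_m$ have length at least $1/2$. Normalize them and complete them to an orthonormal $m$-frame, inside $\RR^m\times\{0\}$ if $\cB=\cH$. The $k$ added components of $\tQ_p$ are $O(r^2)$ on $E^*$, so their range is covered by $O(r^{-k})$ cubes of side $r^3$. For each cube, rescale to the unit ball and apply regularity with $\delta\asymp r$. This gives
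\[
|E^*|\lesssim r^{d+\lambda_\cB-k}\log^2(2/r).
\]

Now consider a $k$-plane parallel to $\mathrm{span}\{v_1,\dots,v_k\}$ that meets $E$. On it, $(f_1,\dots,f_k)$ is an affine map with bounded inverse plus an $O(r)$-Lipschitz map. Hence the slice of $E$ has diameter $O(r^3)$. The other $f_i$ are $O(r)$-Lipschitz there, so the slice of $E^*$ contains a ball of radius $r^2$ if $C'$ is large. By Fubini's theorem $|E|\lesssim r^k|E^*|$. The lemma follows since $d+\lambda_\cB\ge3s_\cB$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(b)]
Let $M_0$ be a manifold with a point $p_0$ at which $Q_{p_0}$ is regular. By Proposition \ref{prop:regular}, one is obtained from any manifold by adding a quadratic map times a cutoff to a local graph function. If $(d,D)\ne(4,6)$, this change can be arbitrarily small in $C^3$. It therefore suffices to construct $M$ arbitrarily close to $M_0$. Let $\Phi_0$ parametrize a small neighborhood of $p_0$ by a neighborhood of $[0,1]^d$.

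\emph{1. Construction.} The cube of generation $0$ is $[0,1]^d$. For $k\ge1$, divide each cube of generation $k-1$ into $2^d$ equal cubes, and shrink each about its center by the factor $1-(k+1)^{-2}$. The resulting cubes of generation $k$ have side between $2^{-k-1}$ and $2^{-k}$. The set $E$ of points lying in a cube of every generation has $|E|\ge2^{-d}$.

For each cube $I$ of generation $k\ge1$, choose a smooth function $\phi_I$ that equals $1$ on $I$, is supported in the interior of the cube before shrinking, and satisfies $\|\phi_I\|_{C^3}\lesssim8^kk^6$. Let the $Z_I$ be independent and uniform on the unit ball of $\RR^D$. For fixed $0<\tau\le1$ put
\[
h_k=\tau8^{-k}k^{-8},\qquad
\Phi=\Phi_0+\sum_{k\ge1}h_k\sum_{I\text{ of generation }k}\phi_IZ_I.
\]
The series converges in $C^3$ and has norm $O(\tau)$. For small $\tau$, replacing $\Phi_0$ by $\Phi$ gives an embedded $C^3$ manifold $M$ close to $M_0$. If $I$ has generation $k$ and $x\in E\cap I$, then
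\[
\Phi(x)=\Phi_0(x)+T_I+R_k(x),\qquad R_k(x)=\sum_{j>k}h_jZ_{I_j(x)},\qquad\|R_k(x)\|\le8^{-k}.
\]
Here $I_j(x)$ is the cube of generation $j$ containing $x$, and $T_I$ depends only on the variables attached to $I$ and its ancestors.

\emph{2. One cube.} Fix $\cB$, write $s=s_\cB\le m$, and let $\epsilon$ be small. Define
\[
b_k=\sup_{I,S}\int_{E\cap I}\mathbb{P}\big(\Phi_0(x)+R_k(x)\in S^\epsilon\big)\,dx,
\]
where $I$ has generation $k$ and $S\in\cB$. For $h\ge\epsilon$, the part of any $d$-sphere in a ball of radius $2h$ is covered by $O((h/\epsilon)^d)$ balls of radius $\epsilon$. So $S^\epsilon$ occupies a fraction $O((\epsilon/h)^m)$ of any ball of radius $h$, and this is trivially true for $h<\epsilon$. Conditioning on all variables but $Z_{I_{k+1}(x)}$ shows that the integrand is $O((\epsilon/h_{k+1})^m)$.

Let $n$ be the largest integer with $8^{-n}\ge\epsilon$. For $k\le n$, the integrand vanishes unless $\Phi_0(x)$ is within $2\cdot8^{-k}$ of $S$. Lemma \ref{lem:local} for $M_0$, with $r\asymp2^{-k}$, gives
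\[
b_k\lesssim(k+1)^{8m+2}(8^k\epsilon)^m8^{-ks}\le(k+1)^{8m+2}\epsilon^s.
\]
For $n<k\le3n$, the same lemma with $r\asymp2^{-n}$ gives $b_k\lesssim n^2\epsilon^s$. For $k>3n$ we use $b_k\le2^{-kd}$, and these terms sum to $O(\epsilon^d)$. Thus
\[
\sum_{k\ge0}b_k\le b:=C\epsilon^s\log^{8m+3}(1/\epsilon).
\]

\emph{3. One sphere.} Fix $S\in\cB$ and let $X=|\{x\in E:\Phi(x)\in S^\epsilon\}|$. Then $\EE X\le b$. Given $x_1,\dots,x_j\in E$, let $\mathcal{G}$ be generated by the $Z_I$ whose cubes contain some $x_i$. For any other $x\in E$, there is a smallest cube $I$ containing both $x$ and some $x_i$. If it has generation $k$, then $T_I$ is $\mathcal{G}$-measurable and $R_k(x)$ is independent of $\mathcal{G}$. Each generation has at most $j$ such cubes, and $\cB$ is invariant under translations. Hence $\EE[X\mid\mathcal{G}]\le jb$.

The events $\Phi(x_i)\in S^\epsilon$ belong to $\mathcal{G}$. Multiplying by their indicators, taking expectations and integrating over $x_1,\dots,x_j$ gives $\EE X^{j+1}\le jb\,\EE X^j$. So $\EE X^j\le j!\,b^j$ and $\EE e^{X/(2b)}\le2$. For every $A>0$ we obtain
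\begin{equation}\label{eq:tail}
\mathbb{P}\big(X>2Ab\log(1/\epsilon)\big)\le2\epsilon^A.
\end{equation}

\emph{4. All spheres.} All the manifolds $M$ lie in a fixed ball. There is a family of at most $\epsilon^{-C_1}$ members $S'$ of $\cB$ such that, within this ball, each $S^{\epsilon/3}$ with $S\in\cB$ is contained in some $(S')^\epsilon$. Indeed, the relevant part of a sphere of radius larger than $C/\epsilon$ lies within $\epsilon/3$ of a plane. For planes and the remaining spheres near the ball, it suffices to round the position, the radius and the subspace to precision $\epsilon^3$.

Apply \eqref{eq:tail} with $A=C_1+1$ to this family, and then the Borel--Cantelli lemma along $\epsilon=2^{-i}$. Almost surely, for all large $i$,
\[
N_\cB(\epsilon/3,M)\ge\frac{|E|}{2Ab\log(1/\epsilon)}\gtrsim\frac{\epsilon^{-s}}{\log^{8m+4}(1/\epsilon)}.
\]
Monotonicity extends the bound to all $\epsilon$. Almost surely it holds for both choices of $\cB$.
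\end{proof}

\section{Individual Manifolds}

\subsection{Surfaces in $\RR^3$}

\begin{proof}[Proof of Theorem \ref{thm:surface}]
Suppose that every point is a ridge point. Fix $K\ge1$ and put $r=K\epsilon^{1/3}$. Uniformly in $p$, the map $F_p$ differs from its cubic Taylor polynomial by $o(\epsilon)$ on $\|x\|\le r$. In suitable principal coordinates, this polynomial has no $x_1x_2$ term and no $x_1^3$ term. Let $|b|\le r$ and $y=x_2-b$. Expanding about $(0,b)$ gives
\[
F_p(x)=\ell(x)+\eta\|x\|^2+O(y^2+r^2|y|)+o(\epsilon),
\]
where $\ell$ is affine with slope $O(r)$ and $\eta=O(1)$. On the strip $|y|\le\epsilon^{1/2}$ the error is at most $C\epsilon$ for small $\epsilon$, with $C$ independent of $K$. By Lemma \ref{lem:parab}, error $O(\epsilon)$ is achieved with $O(r^{-2}\cdot r\epsilon^{-1/2})=O(K^{-1}\epsilon^{-5/6})$ spheres. Since $K$ is arbitrary, the first statement follows.

Now let $p$ be a point that is not a ridge point, and use principal coordinates at $p$. Its principal curvatures $\kappa_1,\kappa_2$ are different. For a unit vector $w\in\RR^5$ put
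\[
f_w(x)=\big\langle w,\big(1,\,x,\,F_p(x),\,\|x\|^2+F_p(x)^2\big)\big\rangle.
\]
By \eqref{eq:lift}, the lower bound follows if $|\{|f_w|\le\epsilon\}|\lesssim\epsilon^{5/6}$ on a fixed square about $0$, uniformly in $w$. By compactness it is enough to prove this for $w$ near a given $w_0$, on a square depending on $w_0$. Write $f=f_{w_0}$. If $f(0)\ne0$ or $\nabla f(0)\ne0$, the measure is $O(\epsilon)$.

Otherwise $f=\alpha F_p+\beta(\|x\|^2+F_p^2)$ with $(\alpha,\beta)\ne0$. Its Hessian at $0$ is diagonal with entries $\alpha\kappa_i+2\beta$, which are not both zero. Say $\partial_2^2f(0)\ne0$. If $\partial_1^2f(0)=0$, then $\alpha\ne0$, and so $\partial_1^3f(0)=\alpha\,\partial_1^3F_p(0)\ne0$.

For $w$ near $w_0$, solve $\partial_2f_w(x_1,\psi(x_1))=0$ and put $g(x_1)=f_w(x_1,\psi(x_1))$. The function $\psi$ is $C^2$ and $g'=\partial_1f_w(x_1,\psi)$. Hence $g$ is $C^3$ and depends continuously on $w$ in $C^3$. At $w_0$ we have $\psi'(0)=0$ and $\partial_1\partial_2f(0)=0$, so $g''(0)=\partial_1^2f(0)$ and $g'''(0)=\partial_1^3f(0)$. One of these is nonzero, and \eqref{eq:vdc} gives $|\{|g|\le u\}|\lesssim u^{1/3}$ on a small interval, uniformly for $w$ near $w_0$.

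For fixed $x_1$ we have $|f_w-g|\asymp|x_2-\psi|^2$ and $|\partial_2f_w|\asymp|x_2-\psi|$. The set of $x_2$ with $|f_w|\le\epsilon$ therefore has length $O(\epsilon(\epsilon+|g(x_1)|)^{-1/2})$. Summing over dyadic values of $|g|$ gives
\[
|\{|f_w|\le\epsilon\}|\lesssim\epsilon\sum_{j\ge0}(2^j\epsilon)^{1/3-1/2}\lesssim\epsilon^{5/6}.
\]
The matching upper bound is Theorem \ref{thm:main}(a).
\end{proof}

\subsection{High Codimension}

The hypothesis of Theorem \ref{thm:high} says that $\Lambda(M)$ is semifree at $\Lambda(p)$ in the sense of \citet{Harrison}, who shows that nearby tangent spaces then contain no parallel lines. Our proof begins with a quantitative form of this fact.

\begin{proof}[Proof of Theorem \ref{thm:high}]
Orthonormal pairs form a compact manifold of dimension $2d-3$, and $\II_p(u,v)=0$ imposes $m$ independent linear conditions on $\II_p$. So the hypothesis is open, and it is dense if $m\ge2d-2$. In view of Theorem \ref{thm:main}(a), only the lower bound remains.

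Put $G(x)=(F_p(x),\|x\|^2+\|F_p(x)\|^2)$, $\Psi(x)=(x,G(x))$ and $\beta=D^2G(0)=(\II_p,2\langle\cdot,\cdot\rangle)$. The hypothesis gives $\|\beta(u,v)\|\gtrsim\|u\|\|v\|$; in particular $m\ge d-1$. Let $U$ be a small closed ball about $0$. By \eqref{eq:lift}, it suffices to prove
\begin{equation}\label{eq:goal}
|\{x\in U:\|f(x)\|\le\epsilon\}|\lesssim\epsilon^{d/2}\log(1/\epsilon)
\end{equation}
uniformly for $f=P_W\Psi-a$ with $\dim W=m$. Put $n=\lfloor d/2\rfloor$.

\emph{1. Singular values.} For $x,y\in U$,
\[
\|D\Psi(x)u+D\Psi(y)v\|\gtrsim\|u+v\|+\|(DG(x)-DG(y))u\|\gtrsim\|x-y\|\,\|(u,v)\|.
\]
If $x\ne y$, the range of this map has dimension $2d$. It meets $W$, which has codimension $d+1$, in dimension at least $d-1$. Hence the matrix $[Df(x)\ \ Df(y)]$ has at least $d-1\ge2n-1$ singular values that are $\gtrsim\|x-y\|$. Let $\sigma_1(x)\ge\sigma_2(x)\ge\cdots$ be the singular values of $Df(x)$. Approximating each block by a matrix of rank $n-1$ shows that $\sigma_n(x)+\sigma_n(y)\gtrsim\|x-y\|$. If $x_0$ minimizes $\sigma_n$ on $U$, then
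\[
\sigma_n(x)\gtrsim\|x-x_0\|\qquad(x\in U).
\]

The ball $\|x-x_0\|\le\epsilon^{1/2}$ contributes $O(\epsilon^{d/2})$ to \eqref{eq:goal}. The rest of $U$ splits into $O(\log(1/\epsilon))$ shells $h\le\|x-x_0\|\le2h$ with $h\ge\epsilon^{1/2}$. For a small fixed $\theta$, each shell is covered by $O(1)$ balls $B(x_1,\theta h)$ centered in it. Put
\[
g(z)=h^{-2}f(x_1+hz),\qquad\delta=\epsilon/h^2\le1,\qquad\gamma_i=\sigma_i(x_1)/h.
\]
Then $\|D^2g\|\lesssim1$ and $\gamma_n\gtrsim1$. It is enough to show that $E=\{\|z\|\le\theta:\|g(z)\|\le\delta\}$ has measure $O(\delta^{d/2})$.

\emph{2. Even $d$.} Use the singular vectors of $Dg(0)$ as bases of $\RR^d$ and $W$. Let $\chi$ replace $z_i$ by $(g_i(z)-g_i(0))/\gamma_i$ for $i\le n$, and keep the other coordinates. Then $D\chi(0)=I$ and $\|D^2\chi\|\lesssim1$. For small $\theta$, the map $\chi$ is a diffeomorphism on $B(0,4\theta)$, and
\[
\chi(B(0,\theta))\subset B(0,2\theta)\subset\chi(B(0,4\theta)).
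\]
On $\chi(E)$, each of the first $n$ coordinates lies in an interval of length $O(\delta)$. So $|E|\lesssim\delta^n$, which settles $d=2n$.

\emph{3. Odd $d$.} Let $d=2n+1$, so that $m\ge n+1$. If $\gamma_{n+1}\ge\theta^{1/2}$, replace $n+1$ coordinates in the same way. The derivative of this change of variables is $I+O(\theta^{1/2})$, and we get $|E|\lesssim\delta^{n+1}$. Assume from now on that $\gamma_{n+1}<\theta^{1/2}$.

We claim that $\beta(K,K)\not\subset N$ whenever $K\subset\RR^d$ and $N\subset\RR^{m+1}$ both have dimension $n+1$. Otherwise $\beta(u,\cdot):K\to N$ is bijective for each nonzero $u\in K$. Then $\langle w,\beta\rangle$ is nondegenerate on $K$ for every nonzero $w\in N$. But for $w_0=P_Ne_{m+1}$ this form is twice the inner product. Since $\dim N\ge2$, we can subtract a multiple of $w_0$ from an independent vector of $N$ to obtain a degenerate form. This contradiction proves the claim.

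Let $K$ be spanned by the last $n+1$ basis vectors of $\RR^d$, and $W'$ by the last $m-n$ basis vectors of $W$. A unit vector $w=(w',w'')\in W'$ satisfies $\|w'+DG(x_1)^\top w''\|\le\sigma_{n+1}(x_1)\le h$. Thus $W'$ is within $O(\operatorname{diam}U)$ of a subspace $\{0\}\times N^\perp$ with $\dim N=n+1$. Take $U$ small. By the claim and compactness of the Grassmannians, there are unit vectors $w\in W'$ and $v\in K$ such that $g_w=\langle w,g\rangle$ satisfies
\[
|D^2g_w(v,v)|\ge c_1,\qquad\|Dg_w\|\lesssim\theta^{1/2}\qquad\text{on }B(0,4\theta),
\]
where $c_1>0$ depends only on $\beta$. The map $\chi$ of Step 2 has $D\chi^{-1}=I+O(\theta)$ and $\|D^2\chi^{-1}\|\lesssim1$. By the chain rule, $|\partial_v^2(g_w\circ\chi^{-1})|\ge c_1/2$ on $B(0,2\theta)$ for small $\theta$. Motion along $v$ leaves the first $n$ coordinates fixed. So \eqref{eq:vdc} and Fubini's theorem give $|E|\lesssim\delta^n\delta^{1/2}=\delta^{d/2}$, and \eqref{eq:goal} follows.
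\end{proof}

\end{document}
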